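\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{\textbf{Exhaustive Case Splitting Is Essentially Optimal for Polyhedral Safety Verification of Neural Networks with ReLU Activations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
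\maketitle

\begin{abstract}
The safety of a neural network with $N$ Rectified Linear Units (ReLUs) can be verified with $2^N$ linear programs, one for each activation pattern. Verifiers try to reduce this number by merging polyhedra, relaxing neurons, branching on new hyperplanes, adding cutting planes and learning clauses. This paper proves, with no complexity assumption, that no combination of these techniques improves the base $2$ in the worst case. We construct safe networks with one hidden layer and weights of polynomial bit length for which every such proof uses $2^{N-O(\sqrt N)}$ linear programs. The linear programs may have any size and any real coefficients, and all Boolean reasoning is free. The bound therefore applies at once to reachable set computation, mixed-integer branch-and-cut and satisfiability solving modulo linear real arithmetic. We also identify an operation that does help. After $O(N^2)$ redundant neurons are added, the same networks are verified with $O(N^2)$ linear programs, and this number of extra neurons is of the right order when they are chosen independently of the weights.
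\end{abstract}

\section{Introduction}

A neural network in a safety-critical system should come with a proof that no admissible input produces an unsafe output. For ReLU networks such a proof can be assembled from polyhedra. Xiang, Tran and Johnson \cite{xiang} compute the output reachable set layer by layer, with one polyhedron for each activation pattern, so that $N$ neurons give up to $2^N$ polyhedra. They single out the reduction of this number as the main step toward scalability. Much of the field pursues the same goal. Star sets \cite{tran} represent the polyhedra compactly. Solvers based on \emph{Satisfiability Modulo Theories} (SMT) split lazily and learn from conflicts \cite{katz,ehlers}. Mixed-integer programming \cite{tjeng} and branch-and-bound \cite{bunel} discard many patterns with one relaxation, which can be tightened by multi-neuron constraints \cite{singh} and general cutting planes \cite{zhang}. All of these methods combine Boolean reasoning with statements that certain systems of linear inequalities have no solution.

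The limits of this approach are only partly understood. Finding an unsafe input is NP-complete \cite{katz}, and hardness persists for one hidden layer \cite{froese}, for narrow networks \cite{bournez} and under parameter noise \cite{soltanalian}. These results give running time bounds only under complexity assumptions. Unconditional results concern one technique at a time. Single-neuron relaxations are incomplete \cite{salman}. Exponential lower bounds are known for branching trees without cuts \cite{dadush,dey,glaeser}, for cuts without branching \cite{pudlak,dash}, and for SMT solvers that cannot introduce new inequalities \cite{hadarean}. A verifier that can both introduce inequalities and reuse derived clauses works in resolution over linear inequalities \cite{krajicek,robere}. To our knowledge, no superpolynomial lower bound was known for the unrestricted form of this system, even with real variables. The closest result is that of Part and Tzameret \cite{part} for resolution over linear \emph{equations}. It uses large coefficients, as we do, but its hard instance is refuted by a single linear program.

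The main contribution of this paper is a lower bound for all of these techniques together, with the optimal constant in the exponent.
\begin{itemize}
\item There are safe networks with one hidden layer of $N$ neurons whose verification takes $2^{N-O(\sqrt N)}$ linear programs (Theorem~\ref{thm:main}). The same bound holds for the nodes and cuts of a branch-and-cut proof and for the theory lemmas of an SMT proof (Corollary~\ref{cor:methods}).
\item There are explicit networks with two hidden layers and integer weights of magnitude $O(\sqrt N)$ that take $2^{(1-o(1))\sqrt N}$ linear programs (Corollary~\ref{cor:explicit}).
\item For the networks of the first item, $M$ auxiliary neurons fixed in advance save a factor of at most $2^{O(\sqrt{N+M})}$. A suitable choice attains this order, and $M=O(N^2)$ makes the proof polynomial (Theorem~\ref{thm:aux}).
\end{itemize}

The hard networks are safe for a simple reason, namely that $\bs^\top\bK\bs=0$ for a skew-symmetric matrix $\bK$. Their neurons are the variables of Glover's linearization \cite{glover} of this quadratic form. For each vertex of the input cube we assign truth values to all linear inequalities so as to imitate an unsafe execution. We then show that one linear program exposes at most $2^{O(\sqrt N)}$ of these imitations. This way of counting goes back to Haken \cite{haken} and to Razborov's method of approximations \cite{razborov}.

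Section~2 defines the verification model. Section~3 studies linear relations among the neuron outputs. Section~4 proves the main results, Section~5 gives a small example, and Section~6 concludes.

\emph{Notations:} $[n]=\{1,\ldots,n\}$, and $\be_j$ is the $j$th unit vector. The restriction of a vector $\bs$ to $I\subseteq[n]$ is $\bs_I$, called its $I$-part. For a real function $g$ on a finite set $\cZ$, $\osc_{\cZ}g=\max_{\cZ}g-\min_{\cZ}g$. Logarithms have base $2$.

\section{Preliminaries and Problem Formulation}

\subsection{Neural Networks with ReLU Activations}

A network has an input $\bx\in\mathcal X=[0,1]^d$, $N$ hidden neurons and a scalar output $f$. Neuron $i$ outputs $y_i=\relu(z_i)=\max\{0,z_i\}$, where $z_i$ is an affine function of $\bx$ and the outputs of earlier layers. The output $f$ is an affine function of the $y_i$. As in mixed-integer formulations, each neuron also has a phase variable $\delta_i$. A \emph{state} is any point
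\[
\bp=(\bx,\mathbf y,\boldsymbol\delta)\in\R^D,\qquad D=d+2N,
\]
and we regard $z_i$ and $f$ as affine functions of the state. A \emph{run} is a state with $\bx\in\mathcal X$ in which every neuron satisfies
\begin{equation}\label{eq:relu}
(\delta_i=1\wedge z_i\ge0\wedge y_i=z_i)\ \vee\ (\delta_i=0\wedge z_i\le0\wedge y_i=0).
\end{equation}
The unsafe region is $f\ge\varepsilon$ for a given $\varepsilon>0$. The network is \emph{safe} if no run lies in this region.

\subsection{Problem Formulation}

An \emph{atom} is an inequality $h(\bp)\ge0$, where $h$ is an affine function with arbitrary real coefficients. A \emph{literal} is an atom or its negation $h(\bp)<0$. An equation abbreviates two atoms. Let $\Psi$ be the conjunction of $\bx\in\mathcal X$, the conditions (\ref{eq:relu}) and $f\ge\varepsilon$.

\begin{definition}\label{def:cert}
An \emph{LP fact} is a clause $\neg(\ell_1\wedge\cdots\wedge\ell_k)$, where the literals $\ell_1,\ldots,\ell_k$ have no common solution in $\R^D$. An \emph{integrality fact} is a Boolean combination of atoms in $\boldsymbol\delta$ alone that holds for all $\boldsymbol\delta\in\{0,1\}^N$. A \emph{polyhedral certificate} is a finite set of such facts whose conjunction with $\Psi$ is unsatisfiable when the atoms are treated as independent Boolean variables. Its \emph{cost} is the number of its LP facts.
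\end{definition}

An LP fact is what one call to a linear programming (LP) solver establishes: a polyhedron is empty, or it lies in a given half-space. The definition charges nothing for choosing the inequalities, for the size of a linear program, or for the final Boolean argument. Variables with affine definitions, such as slack variables, are eliminated by substitution.

A network with a certificate is safe, because an unsafe run would satisfy $\Psi$ and every fact. Conversely, a safe network has a certificate of cost $2^N$. Indeed, each choice of one case of (\ref{eq:relu}) for every neuron, together with $\bx\in\mathcal X$ and $f\ge\varepsilon$, is an infeasible linear system. This is the enumeration underlying \cite{xiang}.

\begin{problem}\label{prob1}
Is there a constant $c<1$ such that every safe network with $N$ neurons has a polyhedral certificate of cost $O(2^{cN})$?
\end{problem}

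\begin{problem}\label{prob2}
Can the cost be reduced by adding auxiliary neurons that do not affect the output?
\end{problem}

\section{Linear Relations among Neuron Outputs}

Fix $n\ge2$ and real functions $u_1,\ldots,u_{r-n}$ on $\{0,1\}^n$, called \emph{base functions}, which include $1,s_1,\ldots,s_n$. In the \emph{standard case} there are no others, and $r=2n+1$. The general case is needed only for Theorem~\ref{thm:aux}. For a skew-symmetric $n\times n$ matrix $\bK$, put
\[
q_i(\bs)=s_i\,(\bK\bs)_i,\qquad
\bv(\bs)=\big(q_1(\bs),\ldots,q_n(\bs),u_1(\bs),\ldots,u_{r-n}(\bs)\big)\in\R^r .
\]
Then $\sum_iq_i(\bs)=\bs^\top\bK\bs=0$. Up to scaling and base functions, the $q_i$ will be neuron outputs.

For a nonempty set $\cZ\subseteq\{0,1\}^n$ we use the following objects.
\begin{itemize}
\item $\cL(\cZ)$ is the linear span of the vectors $\bv(\bs)$, $\bs\in\cZ$, and $\rho(\cZ)\le r$ is its dimension.
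\item $\cV(\cZ)$ is the space of functions on $\cZ$ spanned by the $q_i$ and the base functions. Its dimension is also $\rho(\cZ)$.
\item $G(\cZ)$ is the set of indices $i$ for which $s_i$ is not constant on $\cZ$. A member of $\cZ$ is determined by its $G(\cZ)$-part.
\item For $j,k\in[n]$, we write $j\sim_{\cZ}k$ if $\be_j-\be_k\in\cL(\cZ)$. This is an equivalence relation, and it depends only on $\cL(\cZ)$.
\end{itemize}

\begin{definition}
The set $\cZ$ is \emph{linked} if $j\sim_{\cZ}k$ for all $j,k\in G(\cZ)$. The matrix $\bK$ is \emph{generic} if, for every nonempty $\cZ$ and all $j\not\sim_{\cZ}k$, the function $s_js_k$ belongs to $\cV(\cZ)$.
\end{definition}

\begin{lemma}\label{lem:generic}
Let $R=2n(2^n+n^2+r)^{2r+2}$. If the entries $K_{jk}$, $j<k$, are drawn independently and uniformly from $\{1,\ldots,R\}$, then $\bK$ is generic with probability at least $1/2$.
\end{lemma}
\begin{proof}
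First regard the $K_{jk}$, $j<k$, as indeterminates, and take all spans over the field of real rational functions in them. Let $j<k$ and $j\not\sim_{\cZ}k$. Some vector is orthogonal to $\cL(\cZ)$ but not to $\be_j-\be_k$. Hence there are rational functions $\alpha_i,\beta_l$ with $\alpha_j\ne\alpha_k$ and
\[
\sum\nolimits_i\alpha_iq_i(\bs)+\sum\nolimits_l\beta_lu_l(\bs)=0,\qquad\bs\in\cZ .
\]
Apply $\partial=\partial/\partial K_{jk}$. We have $\partial q_j=s_js_k$ and $\partial q_k=-s_js_k$, while the other $q_i$ and all $u_l$ have derivative zero. Therefore
\[
(\alpha_j-\alpha_k)s_js_k=-\sum\nolimits_i(\partial\alpha_i)q_i(\bs)-\sum\nolimits_l(\partial\beta_l)u_l(\bs),\qquad\bs\in\cZ,
\]
and $s_js_k\in\cV(\cZ)$.

To pass to numbers, form the matrix whose rows are all $\bv(\bs)$ and all $\be_j-\be_k$, $j<k$. For each pair $j<k$, append a column with entry $s_js_k$ in the row of $\bs$ and zero in the remaining rows. Each of the statements $j\not\sim_{\cZ}k$ and $s_js_k\in\cV(\cZ)$ compares the ranks of two submatrices with at most $r+1$ columns. So a numerical $\bK$ is generic if no nonzero minor of order at most $r+1$ vanishes at it. There are at most $(2^n+n^2+r)^{2r+2}$ such minors, each of degree at most $n$. A nonzero polynomial of degree at most $n$ vanishes at the random point with probability at most $n/R$ \cite{schwartz}. A union bound completes the proof.
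\end{proof}

If $j\sim_{\cZ}k$, a combination that is constant on $\cZ$ must give equal coefficients to $q_j$ and $q_k$. The next lemma makes this quantitative.

\begin{lemma}\label{lem:osc}
There is an integer $\Delta\ge1$, depending only on $\bK$ and the base functions, such that every $g=\sum_i\alpha_iq_i+\sum_l\beta_lu_l$ with real coefficients satisfies
\[
|\alpha_j-\alpha_k|\le\Delta\osc_{\cZ}g\qquad\text{whenever }j\sim_{\cZ}k .
\]
In the standard case, with integer entries $|K_{jk}|\le R$, one can take $\Delta=(r+1)!\,(nR)^r$.
\end{lemma}
\begin{proof}
Write $\be_j-\be_k=\sum_{\bs}c_{\bs}\bv(\bs)$ using linearly independent vectors $\bv(\bs)$ with $\bs\in\cZ$. Since $1$ is a base function, $\sum_{\bs}c_{\bs}=0$. Thus
\[
|\alpha_j-\alpha_k|=\Big|\sum\nolimits_{\bs}c_{\bs}\big(g(\bs)-\min\nolimits_{\cZ}g\big)\Big|\le\sum\nolimits_{\bs}|c_{\bs}|\cdot\osc_{\cZ}g .
\]
There are finitely many triples $(\cZ,j,k)$, so $\Delta$ exists. In the standard case the sum has at most $r$ terms, and all vectors have integer entries of magnitude at most $nR$. Cramer's rule then gives $|c_{\bs}|\le r!\,(nR)^r$.
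\end{proof}

For the rest of the paper, set
\[
t=\sqrt r,\qquad E=2r^2\,2^{4t}.
\]
The following theorem shows that every set of more than $E$ vertices has a large linked subset whose span survives small deletions.

\begin{theorem}\label{thm:core}
Let $\bK$ be generic and $|\cZ|>E$. Then $\cZ$ has a linked subset $\Phi$ with $|\Phi|\ge2^{-t}|\cZ|>1$ such that $\cL(\Phi')=\cL(\Phi)$ for every $\Phi'\subseteq\Phi$ with $|\Phi\setminus\Phi'|<|\Phi|/(2t)$.
\end{theorem}
\begin{proof}
Choose a nonempty $\Phi\subseteq\cZ$ that maximizes $\log|\Phi|-\rho(\Phi)/t$. Comparison with $\cZ$ gives
\begin{equation}\label{eq:size}
|\Phi|\ge2^{-r/t}|\cZ|=2^{-t}|\cZ|>2r^2\,8^t .
\end{equation}
Comparison with a nonempty $\Phi'\subseteq\Phi$ gives
\begin{equation}\label{eq:drop}
\dim\{g\in\cV(\Phi)\mid g=0\text{ on }\Phi'\}=\rho(\Phi)-\rho(\Phi')\le t\log\frac{|\Phi|}{|\Phi'|}.
\end{equation}
In particular, $\cL(\Phi')\neq\cL(\Phi)$ implies $|\Phi'|\le2^{-1/t}|\Phi|\le(1-\frac1{2t})|\Phi|$. This proves the assertion on deletions.

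Suppose that $\Phi$ is not linked. Then $G(\Phi)$ has a partition into nonempty sets $I$ and $J$ with $i\not\sim_\Phi j$ for all $i\in I$, $j\in J$. By genericity, all the corresponding products $s_is_j$ lie in $\cV(\Phi)$. Let $c_i$ be a most frequent value of $s_i$ on $\Phi$, and put
\[
\Phi_I=\{\bs\in\Phi\mid\bs_I=\mathbf c_I\},\qquad\Phi_J=\{\bs\in\Phi\mid\bs_J=\mathbf c_J\}.
\]
We shall use that a set of $0$--$1$ vectors of affine dimension $a$ has at most $2^a$ members, because some $a$ coordinates determine a point of its affine hull.

Fix $j\in J$. For every affine function $\ell$, the function $(s_j-c_j)\,\ell(\bs_I)$ lies in $\cV(\Phi)$. It vanishes where $s_j=c_j$, which is at least half of $\Phi$. By (\ref{eq:drop}), these functions form a space of dimension at most $t$. On the members with $s_j\ne c_j$ the first factor is a nonzero constant. Hence the $I$-parts of these members have affine dimension less than $t$, and there are at most $2^t$ such $I$-parts. Taking the union over $j\in J$, and then exchanging the roles of $I$ and $J$, we obtain
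\begin{equation}\label{eq:parts}
|\{\bs_I\mid\bs\in\Phi\setminus\Phi_J\}|\le n2^t,\qquad
|\{\bs_J\mid\bs\in\Phi\setminus\Phi_I\}|\le n2^t .
\end{equation}

A member of $\Phi$ is determined by its $I$-part and its $J$-part. So at most $n^24^t\le|\Phi|/2$ members lie outside $\Phi_I\cup\Phi_J$, and by symmetry we may assume $|\Phi_I|\ge|\Phi|/4$. The functions $s_i-c_i$, $i\in I$, vanish on $\Phi_I$. By (\ref{eq:drop}) they span a space of dimension at most $2t$, so the members of $\Phi$ have at most $4^t$ different $I$-parts. Together with (\ref{eq:parts}), this gives $|\Phi\setminus\Phi_I|\le n8^t$.

On the other hand, the functions $s_i-c_i$, $i\in I$, do not vanish on all of $\Phi$. Hence $\cL(\Phi_I)\ne\cL(\Phi)$, and $|\Phi\setminus\Phi_I|\ge|\Phi|/(2t)$. It follows that $|\Phi|\le2tn8^t$, which contradicts (\ref{eq:size}).
\end{proof}

\section{Lower Bounds for Verification of ReLU Neural Networks}

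We first state the property of a network that the argument uses.

\begin{definition}\label{def:carry}
Let $\bK$ be generic, and let $\Delta$ be as in Lemma~\ref{lem:osc}. A network with unsafe region $f\ge\varepsilon$ \emph{carries} $\bK$ if it has neurons labeled $1,\ldots,n$ and runs $\bp^{\bs}$, $\bs\in\{0,1\}^n$, with the following properties for some $\lambda\ge r\Delta\varepsilon$.
\begin{enumerate}
\item[(a)] The outputs $y_1,\ldots,y_n$ feed no other neuron and enter $f$ with weight $1$.
\item[(b)] $f(\bp^{\bs})=0$ for every $\bs$.
\item[(c)] As functions of $\bs$, the differences $y_i(\bp^{\bs})-\lambda q_i(\bs)$, $i\in[n]$, and all coordinates of $\bp^{\bs}$ other than $y_1,\ldots,y_n$ are linear combinations of base functions.
\end{enumerate}
\end{definition}

Fix such a network. For $j\in[n]$, let $\bp^{\bs,j}$ be the state obtained from $\bp^{\bs}$ by adding $\varepsilon$ to $y_j$. It satisfies every condition in $\Psi$ except (\ref{eq:relu}) for neuron $j$. For an affine function $h$, let $a_j$ be $\varepsilon$ times its coefficient of $y_j$, and let $g(\bs)=h(\bp^{\bs})$. Then
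\[
h(\bp^{\bs,j})=g(\bs)+a_j .
\]
By (c), Lemma~\ref{lem:osc} applies to $g$ with $\alpha_j=\lambda a_j/\varepsilon$. Thus
\begin{equation}\label{eq:key}
\osc_{\cZ}g\ge r\,|a_j-a_k|\qquad\text{whenever }j\sim_{\cZ}k .
\end{equation}

For a given $\bs$, the $n$ states $\bp^{\bs,j}$ may disagree about an atom. The next lemma chooses a truth value that overrules a set of indices only when $\bs$ has one of few patterns on that set.

\begin{lemma}\label{lem:atom}
For every atom $A$, truth values $\tau^{\bs}(A)$, $\bs\in\{0,1\}^n$, can be chosen so that the sets
\[
F_A(\bs)=\{j\in[n]\mid\text{the truth value of $A$ at $\bp^{\bs,j}$ differs from }\tau^{\bs}(A)\}
\]
have the following properties.
\begin{enumerate}
\item[(i)] $F_A(\bs)\ne[n]$ for every $\bs$.
\item[(ii)] The pair $\big(F_A(\bs),\bs_{F_A(\bs)}\big)$ takes at most $2nE$ values as $\bs$ ranges over $\{0,1\}^n$.
\end{enumerate}
\end{lemma}
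\begin{proof}
Let $A$ be $h\ge0$, and put $J(\bs)=\{j\mid g(\bs)+a_j\ge0\}$. If $J(\bs)=[n]$, choose the value true, and if $J(\bs)=\emptyset$, choose false. In both cases $F_A(\bs)=\emptyset$.

The sets $J(\bs)$ form a chain, so at most $n-1$ other sets occur. Fix one of them, $J$, and write $I=[n]\setminus J$. Among the vectors with $J(\bs)=J$, take a maximal family $\mathcal M$ in which any two members differ both on $I$ and on $J$.

We claim that $|\mathcal M|\le E$. Otherwise Theorem~\ref{thm:core} gives a linked $\Phi\subseteq\mathcal M$ with at least two members. Then $G(\Phi)$ contains some $j\in J$ and some $k\in I$, and $j\sim_\Phi k$. Every $\bs\in\Phi$ satisfies $-a_j\le g(\bs)<-a_k$. Hence $\osc_\Phi g<a_j-a_k$, which contradicts (\ref{eq:key}).

By maximality, every $\bs$ with $J(\bs)=J$ agrees with a member of $\mathcal M$ on $I$ or on $J$. If it agrees with a member on $I$, choose true, so that $F_A(\bs)=I$. Otherwise choose false, so that $F_A(\bs)=J$. This gives (i). The set $J$ contributes at most $2E$ pairs to (ii), and the total is at most $2(n-1)E+1\le2nE$.
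\end{proof}

For each $\bs$ we now have an assignment $\tau^{\bs}$ of truth values to all atoms. It need not come from any state, but a single linear program rarely detects this.

\begin{lemma}\label{lem:fact}
Every LP fact is false under $\tau^{\bs}$ for at most $Q=4nt(D+1)2^tE$ vectors $\bs$.
\end{lemma}
\begin{proof}
By Helly's theorem, a finite family of convex sets in $\R^D$ with empty intersection has a subfamily of at most $D+1$ members with empty intersection. So we can select at most $D+1$ literals of the fact that have no common solution. Let $\cZ$ be the set of $\bs$ for which $\tau^{\bs}$ makes all selected literals true. It suffices to prove $|\cZ|\le Q$. We assume $|\cZ|>Q$ and construct a common solution.

Take $\Phi\subseteq\cZ$ from Theorem~\ref{thm:core}, and let $G=G(\Phi)$. Then $|\Phi|>4nt(D+1)E$ and $G\ne\emptyset$. Delete from $\Phi$ each $\bs$ such that $G\subseteq F_A(\bs)$ for the atom $A$ of some selected literal. Such an $\bs$ is determined within $\Phi$ by the pair in Lemma~\ref{lem:atom}(ii). The number of deleted vectors is therefore at most
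\[
(D+1)\,2nE<|\Phi|/(2t),
\]
and the span does not change. Choose a set $\mathcal B$ of at most $r$ remaining vectors with $\cL(\mathcal B)=\cL(\Phi)$. All indices in $G$ are equivalent under $\sim_{\mathcal B}$. Fix $k\in G$ and define
\[
\bar\bp=\frac1{|\mathcal B|}\sum_{\bs\in\mathcal B}\bp^{\bs,k}.
\]

Write a selected literal as $h\ge0$ or $h>0$, and let $j\in G$ maximize $a_j$. Each $\bs\in\mathcal B$ makes the literal true under $\tau^{\bs}$ and was not deleted. Hence the literal holds at $\bp^{\bs,i}$ for some $i\in G$, and so it holds at $\bp^{\bs,j}$. Thus $\min_{\mathcal B}g+a_j\ge0$, with strict inequality if the literal is strict. The average of $g$ over $\mathcal B$ is at least $\min_{\mathcal B}g+\frac1r\osc_{\mathcal B}g$. By (\ref{eq:key}),
\[
h(\bar\bp)\ \ge\ \min\nolimits_{\mathcal B}g+\tfrac1r\osc_{\mathcal B}g+a_k\ \ge\ \min\nolimits_{\mathcal B}g+a_j .
\]
So $\bar\bp$ satisfies every selected literal, a contradiction.
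\end{proof}

\begin{theorem}\label{thm:general}
If a network carries a generic $n\times n$ matrix, then every polyhedral certificate for it has cost at least
\[
\frac{2^{\,n-5\sqrt r}}{8r^4(D+1)}-1 .
\]
\end{theorem}
\begin{proof}
We first count the $\bs$ for which $\tau^{\bs}$ violates $\Psi$ or an integrality fact. Three kinds of atoms occur in these formulas.
\begin{itemize}
\item \emph{Case 1}: The atom contains none of $y_1,\ldots,y_n$. It has the same truth value at $\bp^{\bs}$ and at all $\bp^{\bs,j}$, and $\tau^{\bs}$ assigns this value by Lemma~\ref{lem:atom}(i). In particular, $\tau^{\bs}$ satisfies every integrality fact.
\item \emph{Case 2}: The atom is $f\ge\varepsilon$. It holds at all $\bp^{\bs,j}$, so it is true under $\tau^{\bs}$.
\item \emph{Case 3}: The atom $A$ is one of the at most $4n$ atoms in the equations $y_i=z_i$ and $y_i=0$, $i\in[n]$. By Definition~\ref{def:carry}(a), it has the same truth value at $\bp^{\bs}$ and at all $\bp^{\bs,j}$ with $j\ne i$. If $\tau^{\bs}(A)$ differs from this value, then $F_A(\bs)=[n]\setminus\{i\}$. By Lemma~\ref{lem:atom}(ii), this happens for at most $4nE$ vectors $\bs$.
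\end{itemize}
Since $\bp^{\bs}$ is a run, $\tau^{\bs}$ satisfies $\Psi$ for all but $16n^2E$ vectors $\bs$. This number is at most $Q$, because $D\ge2n$.

Now consider a certificate of cost $C$. Each of the $2^n$ assignments $\tau^{\bs}$ violates $\Psi$ or one of the $C$ LP facts. Lemma~\ref{lem:fact} gives $2^n\le(C+1)Q$. Finally, $Q=8ntr^2(D+1)2^{5t}\le8r^4(D+1)2^{5t}$.
\end{proof}

It remains to construct networks that carry $\bK$. For a skew-symmetric $\bK$ with $|K_{ij}|\le R$ and for $\lambda>0$, let $\mathcal N(\bK,R,\lambda)$ be the network with $n$ inputs and one hidden layer of $n+1$ neurons given by
\begin{equation}\label{eq:net}
\begin{aligned}
z_0&=\sum\nolimits_{i=1}^nx_i,\qquad z_i=\lambda\big(nR\,(2x_i-1)+(\bK\bx)_i\big),\quad i\in[n],\\
f&=\sum\nolimits_{i=1}^ny_i-\lambda nR\,y_0 .
\end{aligned}
\end{equation}
Its unsafe region is $f\ge1$. The following theorem is the main result, and it answers Problem~\ref{prob1} in the negative.

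\begin{theorem}\label{thm:main}
For every $N\ge3$ there is a network with $N-1$ inputs, one hidden layer of $N$ neurons, and integer weights and biases of $O(N^3)$ bits, such that $f\le0$ on the unit cube and every polyhedral certificate that excludes $f\ge1$ has cost at least
\[
2^{\,N-O(\sqrt N)} .
\]
\end{theorem}
\begin{proof}
Let $n=N-1$ and use the standard base functions. Take $R$ and a generic $\bK$ from Lemma~\ref{lem:generic}, and put $\lambda=r\Delta$ with $\Delta$ from Lemma~\ref{lem:osc}. Then $\log R=O(n^2)$ and $\log\lambda=O(n^3)$. Consider $\mathcal N(\bK,R,\lambda)$.

At a vertex $\bx=\bs$ we have $|(\bK\bs)_i|<nR$, so $z_i$ has the sign of $2s_i-1$. Hence there is a run $\bp^{\bs}$ with
\[
\delta_0=1,\qquad y_0=\sum\nolimits_is_i,\qquad\delta_i=s_i,\qquad y_i=\lambda\big(nR\,s_i+q_i(\bs)\big).
\]
It satisfies $f(\bp^{\bs})=\lambda\sum_iq_i(\bs)=0$. On the cube $y_0$ is linear in $\bx$, so $f$ is convex in $\bx$, and therefore $f\le0$. The displayed formulas also show that the network carries $\bK$. Apply Theorem~\ref{thm:general} with $r=2n+1$ and $D=3n+2$.
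\end{proof}

We next translate this bound into the usual measures of work. By a \emph{reachable set method} we mean a procedure that keeps a list of polyhedra in $\R^D$, each given by inequalities. It starts from $\{\bp\mid\bx\in\mathcal X\}$ and must end with the empty list. In one step it may
\begin{itemize}
\item split a polyhedron by any hyperplane, or into the two cases (\ref{eq:relu}) of a neuron;
\item replace a polyhedron by any polyhedron that contains it, possibly one already in the list;
\item delete a polyhedron that does not meet the unsafe region.
\end{itemize}
The second operation includes projection onto the variables of a layer, over-approximation, and the merging of several polyhedra into one.

\begin{corollary}\label{cor:methods}
For the networks of Theorem~\ref{thm:main}, each of the following quantities is at least $2^{N-O(\sqrt N)}$.
\begin{enumerate}
\item[(a)] For a reachable set method, the number of steps times the largest number of inequalities in a polyhedron.
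\item[(b)] For a branch-and-cut proof that the big-$M$ formulation of $\Psi$ is infeasible, the number of nodes plus the number of cuts. Branching may use any hyperplane or any integer disjunction, and the cuts may be arbitrary split cuts.
\item[(c)] For an SMT refutation of $\Psi$ over linear real arithmetic, the number of theory lemmas. The solver may introduce any new atoms in the given variables.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Record one LP fact for each deletion. When $\mathcal P$ is replaced by $\mathcal P'$, record for each inequality of $\mathcal P'$ the fact that the inequalities of $\mathcal P$ imply it. By induction on the steps, an assignment that satisfies $\Psi$ and these facts makes all inequalities of some listed polyhedron true. The final list is empty, so the facts form a certificate.

(b) Each big-$M$ constraint follows from $\Psi$ by two LP facts, one for each case of its neuron. A disjunction $\boldsymbol\pi^\top\boldsymbol\delta\le\pi_0\vee\boldsymbol\pi^\top\boldsymbol\delta\ge\pi_0+1$ with integer coefficients is an integrality fact. A split cut is implied by the current inequalities on each side of such a disjunction, so it costs two LP facts. A leaf costs one.

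(c) Theory lemmas are valid clauses of linear inequalities, that is, LP facts. The rest of the refutation is Boolean.
\end{proof}

The networks of Theorem~\ref{thm:main} have large random weights. Feeding the matrix in as part of the input gives explicit networks with small weights.

\begin{corollary}\label{cor:explicit}
There is a constant $c$ with the following property. For every $n\ge2$ there is an explicit network with two hidden layers, $N=(n+1)^2$ neurons, and integer weights and biases of magnitude at most $5n$, such that $f\le0$ on the unit cube. For $0<\varepsilon\le2^{-cn^3}$, every polyhedral certificate that excludes $f\ge\varepsilon$ has cost at least $2^{n-O(\sqrt n)}$.
\end{corollary}
\begin{proof}
The inputs are $x_1,\ldots,x_n$ and one number $\kappa_{ij}=\kappa_{ji}$ for each pair $i<j$. The first layer computes
\[
\relu(x_i)=x_i,\qquad w_i=\relu(2x_i-1),\qquad\mu_{ij}=\relu(\kappa_{ij}+x_j-1)\quad(i\ne j).
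\]
Note that $x_i-w_i=\min\{x_i,1-x_i\}$. The second layer computes
\begin{align*}
y_i&=\relu\Big(n(2x_i-1)+\sum\nolimits_{j>i}\mu_{ij}-\sum\nolimits_{j<i}\mu_{ij}\Big),\quad i\in[n],\\
y_0&=\relu\Big(n\sum\nolimits_ix_i+4n\sum\nolimits_i(x_i-w_i)\Big),
\end{align*}
and $f=\sum_{i=1}^ny_i-y_0$.

Let $\varphi=\sum_{i=1}^n(y_i-nx_i)$. At $\bx=\bs\in\{0,1\}^n$ we have $\mu_{ij}=\kappa_{ij}s_j$, and neuron $i\in[n]$ is active exactly when $s_i=1$. So $\varphi=0$ there by skew-symmetry. Moreover, $\varphi$ is $4n$-Lipschitz in each $x_j$. Rounding $\bx$ to a nearest vertex gives $\varphi\le4n\sum_i(x_i-w_i)$, which means $f\le0$.

Take $\bK$, $R$ and $\Delta$ as in the proof of Theorem~\ref{thm:main}, and consider the runs with $\bx=\bs$ and $\kappa_{ij}=K_{ij}/R$ for $i<j$. In them $y_i=ns_i+q_i(\bs)/R$. Every phase can be taken equal to $1$ or to a coordinate of $\bs$, and the remaining coordinates are affine in $\bs$. Thus the network carries $\bK$ with $\lambda=1/R$ whenever $\varepsilon\le1/(rR\Delta)=2^{-O(n^3)}$. Apply Theorem~\ref{thm:general} with $r=2n+1$ and $D=O(n^2)$.
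\end{proof}

We turn to Problem~\ref{prob2}. An \emph{auxiliary network} is a ReLU network of any depth that reads $\bx$ and feeds neither the original neurons nor $f$. Its outputs and phases are added to the state, and its conditions (\ref{eq:relu}) are added to $\Psi$.

\begin{theorem}\label{thm:aux}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For every auxiliary network with $M$ neurons there are $\bK$, $R$ and $\lambda$ such that every polyhedral certificate for $\mathcal N(\bK,R,\lambda)$ with this auxiliary network has cost at least $2^{n-O(\sqrt{n+M})}$.
\item[(b)] Let $m\le n$, and take the $M=\binom m2$ auxiliary neurons $w_{ij}=\relu(x_i+x_j-1)$, $i<j\le m$. Then every $\mathcal N(\bK,R,\lambda)$ has a polyhedral certificate of cost at most $(2n+1)2^{n-m}+4m^2+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix a run of the auxiliary network at each vertex $\bs$, and add its outputs and phases to the standard base functions. Then $r=2n+1+2M$ and $D=3n+2+2M$. Take $\bK$ and $R$ from Lemma~\ref{lem:generic}, and put $\lambda=r\Delta$. The enlarged network carries $\bK$, and Theorem~\ref{thm:general} applies.

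(b) The inequality $y_0\ge\sum_ix_i$ and the McCormick inequalities \cite{mccormick}
\begin{equation}\label{eq:mc}
w_{ij}\ge0,\qquad w_{ij}\ge x_i+x_j-1,\qquad w_{ij}\le x_i,\qquad w_{ij}\le x_j
\end{equation}
each follow from $\Psi$ by two LP facts. This costs at most $4m^2+2$.

Now fix the case $\sigma_i\in\{0,1\}$ of (\ref{eq:relu}) for every $i>m$, where $1$ means active. There are $2^{n-m}$ choices. For $i<j$ define affine functions
\[
\omega_{ij}=\omega_{ji}=\begin{cases}w_{ij},&j\le m,\\ \sigma_jx_i,&i\le m<j,\\ \sigma_i\sigma_j,&m<i.\end{cases}
\]
Whenever a case $\sigma_i$ has been chosen, let $d_i=|x_i-\sigma_i|$, which is affine on the cube. Let $\chi_i=1$ for $i>m$ and $\chi_i=0$ otherwise. We claim that for each $i\in[n]$,
\begin{equation}\label{eq:row}
y_i/\lambda-nR\,x_i\le\sum_{j\ne i}K_{ij}\omega_{ij}+R\sum_{j>m}d_j-\chi_i\,nR\,d_i .
\end{equation}
In case $\sigma_i$ of neuron $i$, the left side equals $-nR\,d_i+\sum_{j\ne i}K_{ij}\sigma_ix_j$. Also, (\ref{eq:mc}) and $\bx\in\mathcal X$ give
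\[
|\sigma_ix_j-\omega_{ij}|\le(1-\chi_i)d_i+\chi_jd_j .
\]
Since $|K_{ij}|\le R$, inequality (\ref{eq:row}) follows. It costs one LP fact if $i>m$, and two if $i\le m$, where both cases must be treated. In the sum of (\ref{eq:row}) over $i$, the terms $K_{ij}\omega_{ij}$ cancel in pairs, and the terms $d_j$ cancel as well. With $y_0\ge\sum_ix_i$ this gives $f\le0$, so one more LP fact excludes $f\ge1$.
\end{proof}

\begin{table}[h]
\centering
\caption{Worst-Case Number of Linear Programs for the Networks (\ref{eq:net})}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Auxiliary neurons, fixed in advance & Necessary & Sufficient for a suitable choice\\
\hline
none & $2^{n-O(\sqrt n)}$ & $2^{n+1}$\\
\hline
$M$, with $n\le M\le\binom n2$ & $2^{n-O(\sqrt M)}$ & $O\big(n2^{n-\sqrt{2M}}+M\big)$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the bounds. Three remarks describe their scope.
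\begin{enumerate}
\item[(1)] Bound propagation and multi-neuron relaxations are covered. A propagated linear bound is a nonnegative combination of earlier inequalities and costs one LP fact. An inequality that follows from earlier ones and the exact behavior of $k$ neurons costs at most $2^k$. So a verifier that derives such inequalities in one step still needs $2^{N-k-O(\sqrt N)}$ steps.
\item[(2)] The model does not include nonlinear reasoning, such as semidefinite relaxations, or new real variables with non-affine definitions, except as in Theorem~\ref{thm:aux}. Part (b) of that theorem shows that such variables cannot be allowed without limit.
\item[(3)] The safety margin is exponentially small relative to the weights. This cannot be avoided when Boolean reasoning is free. At fixed depth, with polynomially bounded weights and an inverse polynomial margin, polynomially many LP facts can tabulate every addition and every ReLU on a fine grid, which moves the difficulty into the Boolean part. The continuous variables are essential too. We claim no lower bound for Kraj\'{\i}\v{c}ek's system \cite{krajicek} on purely Boolean formulas.
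\end{enumerate}

\section{Numerical Example}

The bounds are asymptotic, but the construction can be checked by hand for $n=3$. Take $K_{12}=1$, $K_{13}=2$, $K_{23}=3$, $R=3$ and $\lambda=1$ in (\ref{eq:net}). Then
\[
\begin{bmatrix}z_1\\z_2\\z_3\end{bmatrix}=
\begin{bmatrix}18&1&2\\-1&18&3\\-2&-3&18\end{bmatrix}\bx-\begin{bmatrix}9\\9\\9\end{bmatrix},
\qquad f=y_1+y_2+y_3-9(x_1+x_2+x_3).
\]
The vertices $(1,1,0)$ and $(1,1,1)$ give $(y_1,y_2,y_3)=(10,8,0)$ and $(12,11,4)$. In both cases $f=0$, as at every vertex.

Replacing each neuron by the convex hull of its graph over the cube does not prove safety. The center of the cube is the midpoint of any two opposite vertices. The pair $(1,1,1)$, $(0,0,0)$ permits $y_1=6$ there. The pair $(0,1,1)$, $(1,0,0)$ permits $y_2=6$, and the pair $(0,0,1)$, $(1,1,0)$ permits $y_3=4.5$. The relaxation therefore contains a point with $f=3$.

With three auxiliary neurons, the inequalities (\ref{eq:row}) read
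\[
y_1-9x_1\le w_{12}+2w_{13},\qquad y_2-9x_2\le-w_{12}+3w_{23},\qquad y_3-9x_3\le-2w_{13}-3w_{23}.
\]
Each follows from (\ref{eq:mc}) by splitting a single neuron, and their sum is $f\le0$.

\section{Conclusions and Future Remarks}

In the worst case, the number of linear programs needed to verify a ReLU network with $N$ neurons lies between $2^{N-O(\sqrt N)}$ and $2^N$, already for one hidden layer. Hence the enumeration of activation patterns has the optimal exponential rate among polyhedral methods, however they split, merge, cut and learn. On the hard networks, redundant neurons reduce the cost from exponential to quadratic. This suggests that the automatic introduction of neurons is worth studying as a verification technique.

Two questions remain open. The first is whether clause learning over arbitrary linear inequalities also needs exponentially many steps on networks with small weights and a large margin. Such a bound would have to charge for Boolean reasoning. The second is whether a superpolynomial lower bound holds for some family of networks when polynomially many auxiliary neurons may be chosen after the weights are known.

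\end{document}
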